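# Separate continuity in vector quasi-equilibrium problems on Hadamard manifolds: an exact curvature criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorem of Li and Huang for generalized vector quasi-equilibrium problems on compact convex sets assumes a jointly continuous objective. We determine the finite-dimensional Hadamard manifolds on which separate continuity always suffices. The only obstruction is a parallel normal cone along a geodesic segment that is nonzero, closed, convex and pointed, has empty interior in the normal space, and is preserved by the forward flows of the Jacobi operators. If such a cone exists, we construct a problem with no solution. If none exists, we prove the improved theorem. The improvement holds on all Hadamard surfaces and on all Hadamard manifolds without exceptional geodesics. In every dimension $n\ge3$ it fails on all symmetric Hadamard manifolds, including hyperbolic space, but holds on explicit homogeneous manifolds with curvature arbitrarily close to $-1$.

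**Keywords** Hadamard manifold · Vector quasi-equilibrium problem · Separate continuity · Jacobi operator · Invariant cone

## 1 Introduction

Ky Fan's inequality [1] is the basic existence result for equilibrium problems in the sense of Blum and Oettli [2]. Its only continuity assumption is that $f(\cdot,y)$ be upper semicontinuous for each fixed $y$. In a quasi-equilibrium problem the competitor $y$ belongs to a set $S(x)$ that moves with $x$, and existence theorems usually control $f$ in both variables at once. Bergstrom, Parks and Rader [3] studied when separate conditions imply joint ones. Cubiotti [4] treated constraint maps that are only lower semicontinuous. Castellani, Giuli and Pappalardo [5, Theorem 3.3] obtained existence under separate conditions when the domain is a Euclidean polytope.

On Hadamard manifolds, Colao et al. [6] treated fixed constraints under Ky Fan's continuity assumption. Li and Huang [7, Theorem 3.1] allowed vector objectives, set-valued fields and moving constraints, but required joint continuity. It is natural to ask whether this requirement can be removed. The polytope argument offers little help: Lytchak and Petrunin [8] showed that in a generic Riemannian manifold of dimension at least three, the extreme points of a convex body are dense in its boundary.

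In this paper we answer the question on every Hadamard manifold (Corollary 3.1). The answer depends on the presence of what we call a *thin Jacobi cone*. Without one, a solution exists on every compact convex domain under separate upper semicontinuity, with the convexity assumptions of [7] and a weaker assumption on $S$ (Theorem 3.1). With one, there is an unsolvable scalar problem whose objective is separately continuous and convex in $y$ (Theorem 3.2). Section 4 evaluates the criterion on several classes of manifolds. It shows that Hadamard manifolds without exceptional geodesics, a generic condition by [8], satisfy an existence theorem that is false in $\mathbb R^3$.

We borrow two ideas. The selection argument follows [4,5]. The parallelism of tangent cones along a geodesic, and their invariance under the Jacobi operator, come from the Key Lemma of [8]. We apply that argument also to the face containing a Jacobi field, and we prove a converse that builds convex sets from invariant cones.

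## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of dimension $n$. We write $[x,y]$ for a geodesic segment and $\operatorname{conv}Q$ for the smallest convex subset of $M$ containing $Q$. In a vector space, $\operatorname{co}$ and $\operatorname{ri}$ denote convex hull and relative interior.

We use the following standard facts. If $K$ is nonempty, closed and convex, then $d(\cdot,K)$ is convex and the metric projection $\Pi$ onto $K$ is nonexpansive. If $x=\Pi(\exp_xv)$, then $\langle v,\exp_x^{-1}y\rangle\le0$ for all $y\in K$.

Let $\sigma:I\to M$ be a unit speed geodesic on a nonempty open interval. A parallel orthonormal frame identifies its normal spaces with $\mathbb R^{n-1}$. Normal Jacobi fields then solve $J''+R(t)J=0$, where the Jacobi operator $R(t)$ is a symmetric matrix. Let $Y_u$ be the matrix solution with $Y_u(u)=0$ and $Y_u'(u)=\mathrm{Id}$. It is invertible at every $t\ne u$.

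In the Fermi coordinates $(t,q)\mapsto\exp_{\sigma(t)}q$ we have $g_{tt}=1-\langle R(t)q,q\rangle+O(|q|^3)$. The other metric coefficients are Euclidean up to $O(|q|^2)$. Hence, in a compact coordinate neighborhood, all geodesics satisfy
$$
|\ddot t|\le\kappa D,\qquad |\ddot q+\dot t^2R(t)q|\le\kappa D,\qquad D:=|q|^2\dot t^2+|\dot q|^2, \tag{1}
$$
for some constant $\kappa>0$. In particular, a geodesic that is a graph $q=q(t)$ of bounded slope satisfies
$$
q''+R(t)q=O(|q|^2+|q'|^2). \tag{2}
$$

**Definition 2.1** A *Jacobi cone* along $\sigma$ is a closed convex cone $\Lambda\subseteq\mathbb R^{n-1}$ such that $\Lambda\neq\{0\}$, $\Lambda\cap(-\Lambda)=\{0\}$, and
$$
e^{\tau R(t)}\Lambda\subseteq\Lambda\qquad\text{for all }t\in I,\ \tau\ge0 .
$$
It is *thin* if $\operatorname{span}\Lambda\ne\mathbb R^{n-1}$. We say that $M$ has a thin Jacobi cone if one exists along some geodesic, however short.

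**Definition 2.2** A subset $U$ of a convex set $K$ is *radially open in $K$* if, for all $m\in U$ and $y\in K$, it contains a neighborhood of $m$ in $[m,y]$.

For a convex set $H$ and $x\in\overline H$, the tangent cone $C_xH$ is the closure of $\{\tau\exp_x^{-1}y:y\in H,\ \tau\ge0\}$. It is a convex cone (see [8, Section 2]). The next two lemmas are standard, and we include proofs because our sets need not be closed.

**Lemma 2.1** *Let $H$ be convex, $x\in\overline H$, $V=\operatorname{span}C_xH$ and $v\in\operatorname{ri}C_xH$. If $0<\delta_k\to0$ and $V\ni w_k\to v$, then $\exp_x(\delta_kw_k)\in H$ for all large $k$.*

*Proof* Choose a simplex in $V$ that contains $v$ in its interior and has vertices $v_i$ of the form $\tau\exp_x^{-1}y$ with $y\in H$, $\tau\ge 0$. For large $k$ we have $\exp_x(\delta_kv_i)\in\overline H$. So there are $y_{ik}\in H$ with $\delta_k^{-1}\exp_x^{-1}y_{ik}\to v_i$.

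Successive geodesic coning over these points gives a continuous map from the simplex into $H$. In the coordinates $\delta_k^{-1}\exp_x^{-1}$, this map takes values in $V$. The rescaled metrics converge smoothly on compact sets to the Euclidean metric, so the maps converge uniformly to the identity. By Brouwer's theorem their images eventually contain a fixed neighborhood of $v$ in $V$. □

**Lemma 2.2** *If $H$ is nonempty and convex and $x\notin H$, then $0\notin\operatorname{ri}\operatorname{co}(\exp_x^{-1}H)$.*

*Proof* Suppose $x\notin\overline H$, and let $y_0$ be its projection onto $\overline H$. For $y\in H$ we have $d(y,y_0)\le d(y,x)$. The comparison law of cosines gives
$$
2\langle\exp_x^{-1}y,\exp_x^{-1}y_0\rangle\ge d(x,y_0)^2>0,
$$
which proves the claim. Suppose instead that $x\in\overline H$ and the claim fails. Then $C_xH$ is a linear subspace, and Lemma 2.1 with $v=w_k=0$ gives $x\in H$, a contradiction. □

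**Lemma 2.3** (Michael [9, Theorem 3.1‴]) *A lower semicontinuous map from a metric space to the nonempty convex subsets of $\mathbb R^n$, not necessarily closed, has a continuous selection.*

## 3 A separately continuous vector quasi-equilibrium problem

Let $K\subseteq M$ and $S:K\to2^K$. Let $A(x)\subseteq(T_xM)^j$ for a fixed $j\ge1$, and put $Z=\{(x,z):x\in K,\ z\in A(x)\}$. Given $F:Z\times K\to\mathbb R^p$, the problem (GVQEP) is to find $(\bar x,\bar z)\in Z$ with
$$
\bar x\in S(\bar x),\qquad F(\bar x,\bar z,y)\notin-\operatorname{int}\mathbb R^p_+\quad\text{for all }y\in S(\bar x).
$$

We begin with two lemmas on geodesics inside a convex set.

**Lemma 3.1** *Let $\sigma:I\to K$ be a geodesic in a closed convex set $K$, with no thin Jacobi cone along it. Put $C(t)=C_{\sigma(t)}K\cap\sigma'(t)^\perp$. If a normal Jacobi field $J\not\equiv0$ satisfies $J(t)\in C(t)$ on $I$, then $J(t)\in\operatorname{ri}C(t)$ on $I$.*

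*Proof* Since the tangent cone contains $\pm\sigma'(t)$, it equals $\mathbb R\sigma'(t)\oplus C(t)$. Let $t$ lie strictly between $s,u\in I$. A normal Jacobi field with values in $C(s)$ at $s$ and in $C(u)$ at $u$ has its value at $t$ in $C(t)$. This is [8, Observation 2.2]. It follows by varying the two endpoints within $K$ and taking limits.

Define
$$
E(t)=\{w:J(t)\pm\varepsilon w\in C(t)\text{ for some }\varepsilon>0\}.
$$
This is a linear subspace containing $J(t)$. Apply the observation to the fields $Y_uY_u(s)^{-1}w$ and $J\pm\varepsilon Y_uY_u(s)^{-1}w$. For both $X=C$ and $X=E$ we obtain
$$
Y_u(t)Y_u(s)^{-1}X(s)\subseteq X(t).
$$
Multiply by the positive number $(s-u)/(t-u)$ and let $u\to t$. Then $L(t,s)X(s)\subseteq X(t)$, where
$$
L(t,s)=(s-t)Y_t(s)^{-1}=\mathrm{Id}+\tfrac16(s-t)^2R(t)+O(|s-t|^3).
$$
Products of these matrices along increasingly fine partitions of a compact interval tend to the identity. Thus $X(s)\subseteq X(t)$ for all $s,t$, so $C$ and $E$ are constant. Moreover,
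$$
L\bigl(t,t+\sqrt{6\tau/k}\bigr)^k\longrightarrow e^{\tau R(t)}\qquad(\tau>0).
$$
Hence $e^{\tau R(t)}$ preserves $C$, $E$ and $V=\operatorname{span}C$. Also $E\ne\{0\}$, because $J\not\equiv0$.

Consider the closed convex cone
$$
\Lambda=\{\xi\in V\cap E^\perp:\langle\xi,w\rangle\ge0\text{ for all }w\in C\}.
$$
It is pointed because $C$ spans $V$. It is invariant under $e^{\tau R(t)}$ because these matrices are symmetric. It lies in the proper subspace $E^\perp$. If $J(t_0)\notin\operatorname{ri}C$ for some $t_0$, there is a nonzero $\xi\in V$ that is nonnegative on $C$ and vanishes at $J(t_0)$. Such a $\xi$ vanishes on $E$. Then $\Lambda\ne\{0\}$ is a thin Jacobi cone, a contradiction. □

**Lemma 3.2** *Suppose that $M$ has no thin Jacobi cone. Let $K$ be closed and convex, and let $U$ be radially open in $K$. Let $x_k\to x$ and $y_k\to y\ne x$ in $K$, and let $m\in U$ be an inner point of $[x,y]$. Then there are a finite set $Q\subseteq U$ and, along a subsequence, points*
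$$
m_k\in[x_k,y_k]\cap\operatorname{conv}Q,\qquad m_k\to m .
$$

*Proof* Parametrize $[x,y]$ by $\sigma$ with $\sigma(0)=m$. Choose $\ell>0$ so that $\sigma([-\ell,\ell])$ consists of inner points. For large $k$, the segment $[x_k,y_k]$ contains a graph $q_k$ over $[-\ell,\ell]$, and $\delta_k=\|q_k\|_{C^1}\to0$. If $\delta_k=0$ infinitely often, take $Q=\{m\}$.

Otherwise, by (2) and the Arzelà–Ascoli theorem, a subsequence of $q_k/\delta_k$ converges in $C^1$ to a Jacobi field $J\not\equiv0$. Since $\exp_{\sigma(t)}q_k(t)\in K$, we have $q_k(t)\in C(t)$, and therefore $J(t)\in C(t)$. Lemma 3.1 gives $J(0)\in\operatorname{ri}C_mK$.

Choose finitely many vectors $\tau_i\exp_m^{-1}u_i$, with $u_i\in K$ and $\tau_i\ge0$, whose convex hull is a neighborhood of $J(0)$ in $\operatorname{span}C_mK$. Moving $u_i$ towards $m$ and increasing $\tau_i$, we may assume $u_i\in U$. Let $Q$ consist of $m$ and the $u_i$, and put $H=\operatorname{conv}Q$. Then $C_mH$ and $C_mK$ have the same span, and $J(0)\in\operatorname{ri}C_mH$. By Lemma 2.1, $m_k=\exp_mq_k(0)$ lies in $H$ for large $k$. □

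**Theorem 3.1** *Let $M$ have no thin Jacobi cone. Assume that:*

(i) *$K$ is nonempty, compact and convex;*

(ii) *$S$ is lower semicontinuous with nonempty convex values, and $\{x:x\in S(x)\}$ is closed;*

(iii) *$A$ has nonempty convex values and $Z$ is compact;*

(iv) *$F=(F_1,\dots,F_p)$ satisfies:*

&emsp;(a) *$F(x,z,x)\notin-\operatorname{int}\mathbb R^p_+$ for $(x,z)\in Z$;*

&emsp;(b) *each $F_i(x,z,\cdot)$ is quasi-convex, and its restriction to every segment in $K$ is upper semicontinuous;*

&emsp;(c) *each $F_i(\cdot,\cdot,y)$ is upper semicontinuous on $Z$.*

*Then (GVQEP) has a solution.*

*Proof* Suppose it has none. For $\zeta=(x,z)\in Z$ put
$$
P(\zeta)=\{y\in K:F(\zeta,y)\in-\operatorname{int}\mathbb R^p_+\}.
$$
This set is convex, is radially open in $K$, and does not contain $x$. The set $Z_0=\{(x,z)\in Z:x\in S(x)\}$ is closed. Define
$$
T(\zeta)=\begin{cases}S(x)\cap P(\zeta),&\zeta\in Z_0,\\ S(x),&\zeta\notin Z_0.\end{cases}
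$$
Each $T(\zeta)$ is nonempty and convex, and $x\notin T(\zeta)$.

We claim that $T$ is lower semicontinuous. This is clear outside $Z_0$. Let $\zeta\in Z_0$, let $y\in T(\zeta)$, and let $O$ be an open neighborhood of $y$. Suppose that $\zeta_k=(x_k,z_k)\to\zeta$ and $T(\zeta_k)\cap O=\emptyset$. Choose $y_k\in S(x_k)$ with $y_k\to y$. For large $k$ we must have $\zeta_k\in Z_0$, and hence $[x_k,y_k]\subseteq S(x_k)$.

Since $y\ne x$, radial openness gives an inner point $m$ of $[x,y]$ in $O\cap P(\zeta)$. Apply Lemma 3.2 with $U=P(\zeta)$. The resulting set $Q$ is finite, so (c) gives $Q\subseteq P(\zeta_k)$ for large $k$. By convexity, $\operatorname{conv}Q\subseteq P(\zeta_k)$. Thus $m_k\in T(\zeta_k)\cap O$ for infinitely many $k$. This contradiction proves the claim.

Fix a trivialization of $TM$. The map
$$
\zeta\longmapsto\operatorname{ri}\operatorname{co}\bigl(\exp_x^{-1}T(\zeta)\bigr)
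$$
is lower semicontinuous, since this property passes to continuous images, convex hulls and dense subsets of the values. By Lemma 2.3 it has a continuous selection $v$. By Lemma 2.2, $v$ has no zero on $Z$. Extend $v$ continuously to $K\times\mathbb R^{nj}$.

Let $B\supseteq K$ be a closed geodesic ball, identified with a Euclidean ball by normal coordinates. Let $B'\subseteq\mathbb R^{nj}$ be a closed ball containing every $A(x)$. The set-valued map
$$
(u,z)\longmapsto\bigl\{\Pi\exp_{\Pi u}v(\Pi u,z)\bigr\}\times A(\Pi u)
$$
of $B\times B'$ into itself has closed graph and nonempty convex values. Kakutani's theorem yields $(x,z)\in Z$ with $x=\Pi\exp_xv(x,z)$. Therefore
$$
\langle v(x,z),\exp_x^{-1}y\rangle\le0\qquad\text{for all }y\in K.
$$
But $v(x,z)\in\operatorname{co}(\exp_x^{-1}K)$, so $|v(x,z)|^2\le0$, a contradiction. □

**Remark 3.1** (i) A real-valued convex function on a segment is upper semicontinuous. So for objectives convex in $y$, no continuity in $y$ has to be assumed.

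(ii) If the $F_i$ are jointly upper semicontinuous, then $y_k\in P(\zeta_k)$ for large $k$, and Lemma 3.2 is not needed. The argument therefore also proves [7, Theorem 3.1] on every Hadamard manifold. It avoids the identity $\mathbb R^p\setminus(-\operatorname{int}\mathbb R^p_+)=\mathbb R^p_+$ used there, which is valid only for $p=1$.

We next show that the curvature assumption is necessary. Let $\Lambda$ be a Jacobi cone along $\sigma$, with $0\in I$. Since $\Lambda$ is closed and pointed, there is $u_0$ with $\langle\xi,u_0\rangle>0$ for all $\xi\in\Lambda\setminus\{0\}$. The set $\Xi=\{\xi\in\Lambda:\langle\xi,u_0\rangle=1\}$ is compact. Put
$$
h(q)=\min_{\xi\in\Xi}\langle\xi,q\rangle .
$$
This function is Lipschitz and positively homogeneous, and $h(u_0)=1$.

**Lemma 3.3** *There are $\lambda,c>0$ such that, for every sufficiently small closed ball $B$ centered at $\sigma(0)$, all the sets*
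$$
G(\beta,\varepsilon)=\bigl\{(t,q)\in B:\ h(q)\ge(1+\lambda t^2)\bigl(\beta|q|^2+\varepsilon|q|^{3/2}\bigr)\bigr\},\qquad\beta\ge c,\ \varepsilon\ge0,
$$
*are convex.*

*Proof* Suppose $\xi\in\Xi$ attains $h(q)$. The vector $q^*=q-h(q)u_0$ is nonnegative on $\Lambda$ and orthogonal to $\xi$. Differentiating $\langle e^{\tau R(t)}\xi,q^*\rangle\ge0$ at $\tau=0$ gives
$$
\langle\xi,R(t)q\rangle\ge h(q)\langle\xi,R(t)u_0\rangle .
$$
Combine this with (1) on a fixed neighborhood of $\sigma(0)$. After enlarging $\kappa$, we have $\|R(t)\|\le\kappa$ and, along every geodesic there,
$$
-\langle\xi,\ddot q\rangle\ge-\kappa\dot t^2|h(q)|-\kappa D\qquad\text{whenever }\xi\text{ attains }h(q). \tag{3}
$$

Set $\lambda=3\kappa+1$, $c=2\kappa$, $\rho=|q|$ and $\psi_\alpha=(1+\lambda t^2)\rho^\alpha$ for $\alpha\in\{3/2,2\}$. Take $B$ so small that $1+\lambda t^2\le2$ on it. Where $q\ne0$, the Euclidean Hessian of $\rho^\alpha$ is at least $\frac34\rho^{\alpha-2}\mathrm{Id}$. Hence
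$$
\rho^{2-\alpha}\ddot\psi_\alpha\ge2\lambda\rho^2\dot t^2+\tfrac34|\dot q|^2-2\lambda|t||\ddot t|\rho^2-8\lambda|t|\rho|\dot t||\dot q|-4\rho|\ddot q| .
$$
By (1), $|\ddot t|\le\kappa D$ and $|\ddot q|\le\kappa\rho\dot t^2+\kappa D$. It follows that
$$
\rho^{2-\alpha}\bigl(\ddot\psi_\alpha-\kappa\dot t^2\psi_\alpha\bigr)\ge\bigl(\tfrac34-2\lambda\kappa|t|\rho^2-4\lambda|t|-4\kappa\rho\bigr)D\ge\tfrac12D
$$
if $B$ is small. Thus $\Psi=\beta\psi_2+\varepsilon\psi_{3/2}$ satisfies
$$
\ddot\Psi\ge\kappa\dot t^2\Psi+\kappa D\qquad(q\neq0). \tag{4}
$$
Require also that $\sqrt{3\kappa}\operatorname{diam}B<\pi/2$, and that $\dot t^2\le2$ for unit vectors over $B$. None of these choices depends on $\beta$ or $\varepsilon$.

Suppose a segment with endpoints in $G(\beta,\varepsilon)$ leaves this set. It stays in $B$. Parametrize it by arclength $s$ starting from $0$, and put $\varphi=\Psi-h(q)$ and $\omega(s)=\cos(\sqrt{3\kappa}\,s)>0$. Then $\varphi/\omega$ has a positive maximum $\mu$ at an inner point $s_0$, and $q(s_0)\ne0$. Let $\xi$ attain $h(q(s_0))$.

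The function $\Psi-\langle\xi,q\rangle-\mu\omega$ is nonpositive, vanishes at $s_0$, and is smooth near $s_0$. However, (3), (4) and $|h(q)|\le\Psi+\varphi$ at $s_0$ show that its second derivative there is at least
$$
\kappa\dot t^2\bigl(\Psi-|h(q)|\bigr)+3\kappa\varphi\ge\kappa(3-\dot t^2)\varphi>0 .
$$
This is a contradiction. □

**Theorem 3.2** *Let $M$ have a thin Jacobi cone. Then there are a nonempty compact convex set $K$, a continuous map $S:K\to2^K$ whose values are geodesic segments, and a function $f:K\times K\to\mathbb R$ such that:*

(i) *$f(x,x)=0$ for all $x$;*

(ii) *each $f(x,\cdot)$ is convex and Lipschitz, and each $f(\cdot,y)$ is continuous;*

(iii) *whenever $x\in S(x)$, some $y\in S(x)$ satisfies $f(x,y)<0$.*

*Proof* (I) *The domain.* Apply Lemma 3.3 to a thin cone $\Lambda$, with $B$ of radius at most $1/2$. Put $a=\sigma(0)$ and
$$
K=G(2c,0),\qquad K_k=K\cap G(c,1/k)\quad(k\ge1).
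$$
The sets $K_k$ are compact and convex, increase with $k$, and contain $a$. Their union is $K$, because for each fixed $q$ we have $|q|^{3/2}/k\le c|q|^2$ for large $k$.

(II) *The constraint map.* Choose a unit vector $u_1\in\Lambda^\perp$. Each $R(t)$ preserves $\operatorname{span}\Lambda$, and hence also $\Lambda^\perp$. So $Y_0(t)u_1\in\Lambda^\perp$, and adding a multiple of this vector to $q$ does not change $h(q)$.

Fix a small $\ell>0$ with $\sigma([0,\ell])\subseteq\operatorname{int}B$. For a small normal vector $v$, the geodesic from $a$ with velocity $\sigma'(0)+v$ is a graph over $[0,\ell]$ of the form
$$
q(t,v)=Y_0(t)v+O(t|v|^2).
$$
The factor $t$ in the remainder appears because $q$ is smooth and $q(0,v)=0$.

Write $q_\delta(t)=q(t,\delta^4u_1+\delta^7u_0)$. Since $Y_0(t)/t\to\mathrm{Id}$ as $t\to0$, we can choose $\ell$, and then $0<\delta_0\le1/8$, so that
$$
\tfrac12\delta^7t\le h(q_\delta(t))\le2\delta^7t,\qquad
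\tfrac12\delta^4t\le|q_\delta(t)|\le2\delta^4t,\qquad
d\bigl(a,(t,q_\delta(t))\bigr)\le2t \tag{5}
$$
for $0\le t\le\ell$ and $0\le\delta\le\delta_0$.

Put $b(\delta)=(\ell,q_\delta(\ell))$. By (5), $|q_\delta(t)|^2\le4\delta^8t^2$ while $h(q_\delta(t))\ge\frac12\delta^7t$. After decreasing $\delta_0$, all the segments $[a,b(\delta)]$ therefore lie in $K$. On the other hand, if $\delta,t>0$ and $(t,q_\delta(t))\in K_k$, then
$$
2\delta^7t\ge\tfrac1k\bigl(\tfrac12\delta^4t\bigr)^{3/2},\qquad\text{that is,}\qquad t\le32k^2\delta^2. \tag{6}
$$

Let $r(x)=d(x,a)$ and define
$$
S(x)=[a,b(\delta_0r(x))].
$$
This map is continuous in the Hausdorff metric. Let $X=\{x\ne a:x\in S(x)\}$. If $x\in X\cap K_k$, then (5) and (6) give $r(x)\le64k^2\delta_0^2r(x)^2\le k^2r(x)^2$. Hence
$$
x\in X\cap K_k\quad\Longrightarrow\quad r(x)\ge k^{-2}. \tag{7}
$$

(III) *The objective.* The compact sets
$$
X_k=\{x\in X:\tfrac12(k+1)^{-2}\le r(x)\le\tfrac12k^{-2}\}
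$$
cover $X$, and $X_k\cap K_k=\emptyset$ by (7). We can therefore choose constants $c_k>0$ so large that
$$
\pi(x,y)=\sum_{k\ge1}c_k\max\{k^{-2}-r(x),0\}\,d(y,K_k)
$$
satisfies $\pi(x,x)\ge1$ on $X$. For fixed $y$ the sum is finite, because $y\in K_k$ for large $k$. So $\pi(\cdot,y)$ is continuous. Near any $x\ne a$ the sum is finite uniformly in $y$. In particular, $\pi(x,x)$ is continuous on $K\setminus\{a\}$.

Put $b=b(0)$ and
$$
\theta(x)=\frac{2r(x)}{\max\{1,\pi(x,x)\}},\qquad
f(x,y)=d(y,b)-d(x,b)+\theta(x)\bigl(\pi(x,y)-\pi(x,x)\bigr).
$$
Both $\theta(x)$ and $\theta(x)\pi(x,x)$ lie between $0$ and $2r(x)$, so they are continuous at $a$ as well. Thus $f(\cdot,y)$ is continuous. For $x\neq a$, the function $f(x,\cdot)$ is a constant plus a finite nonnegative combination of distances to convex sets. The same holds at $x=a$, since $\theta(a)=0$. This proves (ii), and (i) is immediate.

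Finally, $b\in S(a)$ and $f(a,b)=-d(a,b)<0$. If $x\in X$, then $a\in S(x)$ and $\pi(x,a)=0$, so
$$
f(x,a)=d(a,b)-d(x,b)-2r(x)\le-r(x)<0 .
$$
This proves (iii). □

**Corollary 3.1** *For a Hadamard manifold $M$ and any $p\ge1$, the following are equivalent:*

(i) *$M$ has no thin Jacobi cone;*

(ii) *every (GVQEP) on $M$ satisfying conditions (i)–(iv) of Theorem 3.1 has a solution;*

(iii) *Theorem 3.1 of [7] remains true on $M$ when continuity of $F$ is replaced by separate continuity in $(x,z)$ and in $y$.*

*Proof* Theorem 3.1 gives (i)⇒(ii). The hypotheses in (iii) imply those in (ii). Indeed, the constraint map of [7] has closed graph, its field has compact graph, and $\mathbb R^p_+$-quasi-convexity is quasi-convexity of each component. If (i) fails, use Theorem 3.2 with $F=(f,\dots,f)$ and $A(x)=\{0\}$, taking the zero section over $K$ as the set $C$ of [7]. Then (iii) fails. □

**Remark 3.2** Condition (i) does not force convex bodies to be strictly convex. Suppose the largest eigenvalue of $R(0)$ is simple, and consider a circular cone about a corresponding eigenvector. At each nonzero boundary point $q$ of this cone, $R(0)q$ points strictly inward. So it is a Jacobi cone on a short interval. Lemma 3.3 then gives a convex body $G(c,0)$ with a geodesic in its boundary. This occurs on the manifolds of Theorem 4.2 below.

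**Example 3.1** In $\mathbb R^3$ the mechanism of Theorem 3.2 can be written explicitly. Take
$$
K=\{x:0\le x_1\le1,\ x_2^2\le x_3\le1\},\qquad S(x)=[0,(1,x_1,x_1^2)].
$$
Put $\pi_0=0$ and $\pi_t(y)=t^{-2}\max\{2ty_2-y_3,0\}$ for $t>0$, and let
$$
f(x,y)=2\pi_{x_1}(y)-y_1-\min\{x_1,\,2\pi_{x_1}(x)-x_1\}.
$$
For each $y\in K$ we have $\pi_t(y)=0$ for small $t$, and the last term of $f$ has absolute value at most $x_1$. So $f$ is separately continuous. It is convex in $y$, and $f(x,x)\ge0$. The fixed points of $S$ are $x=(t,t^2,t^3)$ with $0\le t\le1$. None is a solution, since $f(x,0)=-t$ for $t>0$ and $f(0,(1,0,0))=-1$.

## 4 Applications

We say that $M$ has the *separate continuity property* if it satisfies the conditions of Corollary 3.1. We now test this property on several classes of manifolds, and then treat variational-like inequalities.

### 4.1 Symmetric spaces and low dimensions

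A *parallel eigenfield* is a parallel unit normal field along a nontrivial geodesic segment that is an eigenvector of $R(t)$ for every $t$.

**Theorem 4.1** *Let $M$ be a Hadamard manifold of dimension $n$.*

(i) *If $n\le2$, then $M$ has the separate continuity property.*

(ii) *If $n\ge3$ and $M$ has a parallel eigenfield, the property fails. This is the case if $M$ is symmetric, is a nontrivial Riemannian product, or contains a piece of a totally geodesic surface.*

(iii) *If $n=3$ or $n=4$, the property holds if and only if $M$ has no parallel eigenfield.*

*Proof* For $n\le2$, the normal space has no proper nonzero subspace. This gives (i).

For $n\ge3$, the ray spanned by a parallel eigenfield is a thin Jacobi cone. In a symmetric space $R(t)$ is constant, so such a field exists. Along a geodesic in a totally geodesic surface, the unit normal within the surface is such a field. A Riemannian product contains a product of two geodesics, which is a totally geodesic surface. This gives (ii).

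If $\Lambda$ is a thin Jacobi cone, then $\operatorname{span}\Lambda$ and $\Lambda^\perp$ are nonzero and invariant under every $R(t)$. For $n\le4$ one of them is a line. This gives (iii). □

### 4.2 Generic and homogeneous metrics

Following [8], call a geodesic *exceptional* if a proper nonzero parallel subbundle of its normal bundle is invariant under the Jacobi operator. The span of a thin Jacobi cone is such a subbundle, so we obtain the following.

**Corollary 4.1** *A Hadamard manifold without exceptional geodesic segments has the separate continuity property.*

By [8, Section 3], a $C^2$-generic Riemannian metric on a given manifold has no exceptional geodesic segments. The next theorem gives explicit Hadamard examples and does not depend on that result.

**Theorem 4.2** *Let $n\ge3$, let $N$ be the nilpotent Jordan block of size $n-1$, and put $W=\mathrm{Id}+\varepsilon N$. Let $M_\varepsilon$ be $\mathbb R\times\mathbb R^{n-1}$ with the metric*
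$$
dt^2+|e^{-tW}dx|^2 .
$$
*For sufficiently small $|\varepsilon|$, this is a homogeneous Hadamard manifold, and it has the separate continuity property if and only if $\varepsilon\ne0$. Its sectional curvatures tend uniformly to $-1$ as $\varepsilon\to0$.*

*Proof* The maps $(t,x)\mapsto(t+t_0,\,x_0+e^{t_0W}x)$ form a transitive group of isometries preserving $\partial_t$. So $M_\varepsilon$ is complete. Its curvature tensor at the origin is continuous in $\varepsilon$, and $M_0$ is hyperbolic space. This proves the curvature assertions, and Theorem 4.1 covers $\varepsilon=0$. We show that for small $\varepsilon\neq0$ no geodesic is exceptional.

Write $W=H+\Omega$ with $H$ symmetric and $\Omega$ skew-symmetric. For $v\in\mathbb R^{n-1}$ let $X(v)$ be the horizontal field $e^{tW}v$, which has length $|v|$. Using $\operatorname{Hess}t=\frac12\partial_tg$, we find
$$
[\partial_t,X(v)]=X(Wv),\qquad\nabla_{X(v)}\partial_t=-X(Hv),\qquad\nabla_{\partial_t}X(v)=X(\Omega v).
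$$
Along the vertical geodesic $t\mapsto(t,0)$, the fields $X(e^{-t\Omega}v)$ are parallel. In this frame,
$$
R(t)=e^{t\Omega}R_0e^{-t\Omega},\qquad R_0=\Omega H-H\Omega-H^2 .
$$
Moreover,
$$
-\varepsilon^{-1}(R_0+\mathrm{Id})=N+N^T+O(\varepsilon),\qquad2\varepsilon^{-1}\Omega=N-N^T .
$$
The matrix $N+N^T$ has simple spectrum, and $N,N^T$ have no common proper nonzero invariant subspace. Both conditions are open, the second by compactness of the Grassmannians. So for small $\varepsilon\ne0$, the matrix $R_0$ has simple spectrum and shares no proper nonzero invariant subspace with $\Omega$.

Let $E$ be invariant under $R(t)$ for all $t\in\mathbb R$. Then $e^{-t\Omega}E$ varies continuously among the finitely many invariant subspaces of $R_0$, so it is constant. Thus $E$ is invariant under both $R_0$ and $\Omega$, and must be trivial. The vertical geodesic is therefore not exceptional.

Now suppose some geodesic segment is exceptional. The metric is real analytic, so its complete unit speed extension $\gamma$ is exceptional. Reverse $\gamma$ if necessary so that $\dot t(0)\le0$. For $|\varepsilon|\le1/2$ we have $H\ge\frac12\mathrm{Id}$, and hence
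$$
\ddot t\le-\tfrac12(1-\dot t^2).
$$
It follows that $\dot t\to-1$. Move $\gamma(k)$ to the origin by the isometries above. The velocities converge to $-\partial_t$, and a subsequence of the invariant subspaces converges. By continuity of parallel transport and curvature, the vertical geodesic is then exceptional, a contradiction. Corollary 4.1 completes the proof. □

### 4.3 Generalized vector variational-like inequalities

The same criterion decides whether the kernel in a variational-like inequality, as in [7, Section 4.2], may be taken separately continuous.

**Theorem 4.3** *Fix $p\ge1$. The following statement holds on a Hadamard manifold $M$ if and only if $M$ has no thin Jacobi cone.*

*Let $K$, $S$ and $A=V_1\times\dots\times V_p$ satisfy conditions (i)–(iii) of Theorem 3.1. Let $\eta(y,x)\in T_xM$ be separately continuous on $K\times K$, with $\eta(x,x)=0$. Assume that $y\mapsto\langle z_i,\eta(y,x)\rangle$ is quasi-convex for all $i$, $x\in K$ and $z_i\in V_i(x)$. Then there are $\bar x\in S(\bar x)$ and $\bar z_i\in V_i(\bar x)$ with*
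$$
\bigl(\langle\bar z_i,\eta(y,\bar x)\rangle\bigr)_{i=1}^p\notin-\operatorname{int}\mathbb R^p_+\qquad\text{for all }y\in S(\bar x).
$$

*Proof* If there is no thin Jacobi cone, apply Theorem 3.1 with $F_i(x,z,y)=\langle z_i,\eta(y,x)\rangle$. Otherwise take $K,S,f$ from Theorem 3.2 and a continuous unit vector field $\nu$ on $M$. With $V_i(x)=\{\nu(x)\}$ and $\eta(y,x)=f(x,y)\nu(x)$, all hypotheses hold and there is no solution. □

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
3. Bergstrom, T.C., Parks, R.P., Rader, T.: Preferences which have open graphs. J. Math. Econ. **3**, 265–268 (1976)
4. Cubiotti, P.: Existence of solutions for lower semicontinuous quasi-equilibrium problems. Comput. Math. Appl. **30**(12), 11–22 (1995)
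5. Castellani, M., Giuli, M., Pappalardo, M.: A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. J. Optim. Theory Appl. **179**, 53–64 (2018). arXiv:1712.03583
6. Colao, V., López, G., Marino, G., Martín-Márquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. **388**, 61–77 (2012)
7. Li, X.-B., Huang, N.-J.: Generalized vector quasi-equilibrium problems on Hadamard manifolds. Optim. Lett. **9**, 155–170 (2015)
8. Lytchak, A., Petrunin, A.: About every convex set in any generic Riemannian manifold. J. Reine Angew. Math. **782**, 235–245 (2022). arXiv:2103.15189
9. Michael, E.: Continuous selections. I. Ann. Math. **63**, 361–382 (1956)
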